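# The Singular Part of a Measure Multiplier in Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets proved that a strictly feasible $N$-stage convex stochastic program, with continuous data, a compact decision set and a compactly supported laminary distribution, has Borel measures as Lagrange multipliers. We ask which singular measures are actually needed. Under the same hypotheses, every extreme multiplier consists of a density and one singular component for each stage $k<N$. Given the history up to stage $k$, that component charges at most $(n_1+\dots+n_k)\prod_{k<j<N}(n_j+1)$ scenarios, where $n_j$ is the dimension of the $j$th decision. The first factor drops to $n_k$ if the $k$th observation is conditionally nonatomic, and both bounds are attained. For the uniform distribution on a cube, a combinatorial condition on these scenarios describes exactly the norm closure of the set of unique multipliers. Finally, suppose the distribution has a positive density on a cube, and the constraints become jointly convex on adding a quadratic in the random variables. Then almost every polynomial perturbation of the right-hand sides, of a sufficiently high fixed degree, confines the stage-$k$ component of every multiplier, for every cost, to one rectifiable set. The bound on its dimension involves only the first $k$ stages.

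## 1. Introduction

A multistage stochastic program alternates observations with decisions. For $k=1,\dots,N$, a random vector $\xi_k\in R^{\nu_k}$ is revealed and then $x_k\in R^{n_k}$ is chosen, where $\nu_k,n_k\ge1$. Superscripts denote histories: $\xi^k=(\xi_1,\dots,\xi_k)$ and $x^k=(x_1,\dots,x_k)$. Their dimensions are
$$r_k=\nu_1+\dots+\nu_k,\qquad d_k=n_1+\dots+n_k,$$
and we put $\nu=r_N$, $n=d_N$. The scenario $\xi=\xi^N$ has distribution $\sigma$ with support $\Xi$. Projections of sets and of $\sigma$ on the first $k$ stages also carry the superscript $k$.

Let $\mathcal N$ be the space of bounded Borel functions $x:\Xi\to R^n$ such that each $x_k$ depends only on $\xi^k$. The problem is
$$\begin{gathered}\text{minimize }\ \Phi(x)=\int f_0(\xi,x(\xi))\,\sigma(d\xi)\ \text{ over } x\in\mathcal N,\text{ subject to}\\ x(\xi)\in X\ \text{ and }\ f_i(\xi,x(\xi))\le0\quad(i=1,\dots,m;\ \xi\in\Xi).\end{gathered}\tag{P}$$
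Our standing assumptions are those of Rockafellar and Wets [1], regrouped as follows.

(a) *$X$ is compact and convex with nonempty interior. The functions $f_0,\dots,f_m$ are continuous on $\Xi\times X$ and convex in $x$.*

(b) *$\Xi$ is compact, and $\sigma$ is laminary in the sense of* [1].

(c) *For some $x\in\mathcal N$ and $\epsilon>0$, almost surely $x(\xi)\in X$ and $f_i(\xi,x(\xi))\le-\epsilon$ for $i=1,\dots,m$.*

Laminarity holds, for instance, when $\sigma$ has a positive density with respect to a product of compactly supported distributions, one for each stage. It enters only through the results of [1] quoted in Section 2.

The theorem of [1] provides multipliers that are measures on $\Xi$, possibly singular with respect to $\sigma$. Singular parts cannot be avoided. Let $\sigma$ be uniform on the unit square, let $X=[-1,1]^2$, and maximize $Ex_1$ subject to $x_1\le(\xi_2-\xi_1)^2$. The only multiplier is the uniform distribution on the diagonal. After each observation $\xi_1$, it singles out one continuation of probability zero.

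*Our aim is to determine how complicated the singular part has to be in general.* We show that, for a suitable multiplier, finitely many continuations of each history suffice (Theorem 1). For the uniform distribution on a cube, we identify the trees these continuations can form, and prove that up to norm closure there is no other restriction (Theorem 2). Their dependence on the history can be fractal even for $C^\infty$ data. For positive densities on a cube and under a joint convexity condition, however, almost every polynomial perturbation of the constraints imposes a dimension bound that is independent of the horizon (Theorem 3).

Singular multipliers were studied as elements of $(\mathscr L^\infty)^*$ in [2] and related to induced constraints in [3]. The main line of subsequent theory, from [4] to Pennanen and Perkkiö [5], gives conditions of the type of relatively complete recourse under which they can be discarded. Geiersbach and Henrion [6] use measure multipliers for almost sure state constraints with a deterministic control. We know of no earlier description of the singular measures that are needed in the multistage problem.

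The closest structural results come from neighboring subjects. In convex semi-infinite programming under Slater's condition, a multiplier needs no more atoms than there are variables [7]. In (P) the number of variables is usually infinite. Jacod and Shiryaev [8] showed that a complete, arbitrage-free discrete-time market with $d$ assets branches in at most $d+1$ ways at each step. This is the model for our product bound. Here, however, the constraint gradient with respect to $x_j$ may be revealed only at the last stage, and a node can have more than $n_j+1$ successors at the expense of other nodes. Our test for extremality is the device of Douglas [9]. De March [10] proves generic concentration on finitely many graphs in martingale transport. The use of Minty's parametrization [11] to prove rectifiability of an optimal measure appears in McCann, Pass and Warren [12]. We apply it jointly in the history, the decision and the perturbation.

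## 2. Multipliers and Their Scenario Trees

It is convenient to treat the constraint index as a last observation. Let $\Omega=\Xi\times\{1,\dots,m\}$. For $\omega=(\xi,i)$ write
$$f(\omega,x)=f_i(\xi,x),\qquad x(\omega)=x(\xi),\qquad \omega^j=\xi^j\ \ (j\le N),\qquad\omega^{N+1}=\omega .$$
Let $\mathcal P$ be the set of finite nonnegative Borel measures on $\Omega$, and $\mathcal X$ the set of $X$-valued functions in $\mathcal N$. Define
$$L(x,p)=\Phi(x)+\int f(\omega,x(\omega))\,p(d\omega),\qquad g(p)=\inf_{x\in\mathcal X}L(x,p).$$
A *multiplier* is a maximizer of $g$ over $\mathcal P$. It is *extreme* if it is an extreme point of the set of multipliers. Under (a)–(c), the following facts are given by [1, Theorem 1, Propositions 1 and 4].

(F1) Problem (P) has an optimal solution, multipliers exist, and $\min(\mathrm P)=\max g$.

(F2) Some $\tilde x\in\mathcal X$ and $\epsilon>0$ satisfy $f(\omega,\tilde x(\omega))\le-\epsilon$ for every $\omega$.

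(F3) The infimum defining $g$ is unchanged if restricted to continuous $x$.

We split a measure $p\in\mathcal P$ according to the time at which it becomes singular. This is a discrete-time form of Kunita's decomposition [13]. Choose $\sigma^k$-null Borel sets $Z_k\subset\Xi^k$ outside which the marginal of $p$ on $\Xi^k$ is absolutely continuous with respect to $\sigma^k$. Enlarge them so that $\xi^k\in Z_k$ implies $\xi^{k+1}\in Z_{k+1}$. Let $E_k$ be the set of $\omega$ for which $k$ is the largest index in $\{1,\dots,N\}$ with $\omega^k\notin Z_k$, and let $E_0=\{\omega\mid\omega^1\in Z_1\}$. Writing $p^{(k)}$ for the restriction of $p$ to $E_k$, we have
$$p=p^{(0)}+p^{(1)}+\dots+p^{(N)}.$$
The choice of the $Z_k$ affects the $E_k$ only by $p$-null sets. The last term is the absolutely continuous part of $p$, and the others are singular. For $k\ge1$, disintegration gives
$$p^{(k)}=\int_{\Xi^k}\pi^k_z\ \sigma^k(dz),$$
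where $\pi_z^k$ is a finite measure on $\Omega_z=\{\omega\mid\omega^k=z\}$, Borel in $z$. Denote its support by $T_z^k$.

A finite set $T\subset\Omega_z$, with $z\in\Xi^k$, is a tree with root $z$. Its nodes at level $j$ form the set $T^j=\{\omega^j\mid\omega\in T\}$, for $k\le j\le N+1$. We say that $\omega$ *passes through* $t\in T^j$ if $\omega^j=t$. Put $e(t)=1$ for $t\in T^{N+1}$, and recursively
$$e(t)=\max\Big\{1,\ \sum_{t'\text{ successor of }t}e(t')-n_j\Big\}\qquad(t\in T^j,\ k<j\le N).\tag{2.1}$$
The *rank* of $T$ is
$$\rho(T)=\sum_{t\in T^{k+1}}e(t).$$
Infinite sets are given rank $\infty$. Informally, the rank is the least number of free weights left on $T$ once the decisions after stage $k$ have been eliminated.

The rank is nondecreasing under inclusion. By (2.1), the sum of $e$ over $T^{j+1}$ is at most $n_j+1$ times its sum over $T^j$. Hence
$$|T^l|\le\rho(T)\prod_{k<j<l}(n_j+1)\qquad(k<l\le N+1).\tag{2.2}$$

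We can now state the main result.

**THEOREM 1.** *Assume* (a)–(c). *Extreme multipliers exist. Every extreme multiplier $p$ has $p^{(0)}=0$ and, for $k=1,\dots,N$,*
$$\rho(T^k_z)\le d_k\quad\text{for $\sigma^k$-almost every }z.\tag{2.3}$$
*If $k=1$, or if the conditional distribution of $\xi_k$ given $\xi^{k-1}$ is almost surely nonatomic, then*
$$\rho(T^k_z)\le n_k\quad\text{for $\sigma^k$-almost every }z.\tag{2.4}$$

Thus the Lagrangian can be written as an ordinary expectation, with no assumption of relatively complete recourse. For $k<N$ let
$$J_k=d_k\prod_{k<j<N}(n_j+1),\tag{2.5}$$
with $n_k$ in place of $d_k$ when the hypothesis for (2.4) holds.

**COROLLARY.** *Assume* (a)–(c), *and let $p$ be an extreme multiplier. There are Borel maps $\tau_{kl}:\Xi^k\to\Xi$ with $\tau_{kl}(z)^k=z$, and nonnegative summable functions $y_i$, $y_{ikl}$, such that for all $x\in\mathcal X$*
$$\begin{aligned}L(x,p)=E\Big\{&f_0(\xi,x(\xi))+\sum_{i=1}^m y_i(\xi)f_i(\xi,x(\xi))\\&+\sum_{k=1}^{N-1}\sum_{l=1}^{J_k}\sum_{i=1}^m y_{ikl}(\xi^k)\,f_i\big(\tau_{kl}(\xi^k),x(\tau_{kl}(\xi^k))\big)\Big\}.\end{aligned}$$
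*Moreover, among the $v\in C(\Omega)$ for which the constraints $f+v\le0$ satisfy* (c), *there is a dense $G_\delta$ set for which the multiplier is unique, and hence extreme.*

The next theorem is a converse. Fix $\sigma$, $X$ and $m$. Let $\mathcal U$ be the set of measures that are the only multiplier for some $f_0,\dots,f_m$ satisfying (a) and (c).

**THEOREM 2.** *Let $\sigma$ be Lebesgue measure on $[0,1]^\nu$. The closure of $\mathcal U$ in total variation consists exactly of the $p\in\mathcal P$ that satisfy $p^{(0)}=0$ and* (2.4) *for all $k$. The closure is the same if only $C^\infty$ functions $f_i$, affine in $x$, are allowed. For each $k<N$, some problem with such data has a unique multiplier for which almost every $\pi^k_z$ charges exactly $n_k\prod_{k<j<N}(n_j+1)$ scenarios.*

The factor $d_k$ in (2.5) is also sharp. If $\xi_2,\dots,\xi_k$ are constant, the first $k$ stages merge into one stage with $d_k$ variables, and Theorem 2 applies to the merged problem when the other observations are independent and uniform.

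Our last result concerns the location of the singular part. Call a set *$s$-rectifiable* if, apart from a null set for the Hausdorff measure $\mathcal H^s$, it is covered by countably many Lipschitz images of subsets of $R^s$. Consider the condition

(d) *$\Xi=[0,1]^\nu$, and for some $\kappa$ the functions $f_i(\xi,x)+\kappa|\xi|^2$, $i=1,\dots,m$, are convex on $\Xi\times X$.*

The convexity holds if $f_i$ is a convex function of $x$ plus a $C^2$ function of $\xi$. It also holds if $f_i$ is $C^2$ with uniformly positive definite Hessian in $x$.

For the rest of the paper, put $J=\prod_{j=1}^N(n_j+1)$ and fix an integer $D\ge2J$. Let $V$ be the space of functions $v(\xi,i)$ that are, for each $i$, polynomials in $\xi$ of degree at most $D$.

**THEOREM 3.** *Let $X,f_1,\dots,f_m$ satisfy* (a) *and* (d). *For Lebesgue-almost every $v\in V$, there are Borel sets $\Gamma_1,\dots,\Gamma_{N-1}\subset\Omega$, with $\Gamma_k$ being $(r_k+d_k-1)$-rectifiable, that have the following property. Let $\sigma$ have a positive density on $\Xi$, let $f_0$ be any cost satisfying* (a), *and suppose the constraints $f+v\le0$ satisfy* (c). *Then, for every multiplier $p$ of this problem and $1\le k<N$, the measure $p^{(k)}$ is carried by $\Gamma_k$ and* (2.3) *holds.*

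The sets $\Gamma_k$ depend on neither the cost nor the density, and $p$ need not be extreme. Examples in Section 5 show that the perturbation cannot be omitted, and that the dimension of $\Gamma_1$ cannot in general be lowered.

## 3. Proof of the Main Result

We use the following case of the multiplier theorem for nonanticipativity in [4].

(F4) Let $\theta$ be a Borel distribution of finitely many successive Euclidean observations, and let $C$ be a compact convex set of decision vectors with nonempty interior. Let $F(\omega,x)$ be bounded, Borel in $\omega$, and continuous and convex in $x\in C$. Suppose $\bar x$ minimizes $\int F(\omega,x(\omega))\,d\theta$ over the nonanticipative functions with values almost surely in $C$. Then there is a summable function $a$ such that $E_\theta\{a_j\mid\omega^j\}=0$ for all $j$, and almost surely $a(\omega)$ is a subgradient of $F(\omega,\cdot)$ on $C$ at $\bar x(\omega)$.

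The strict feasibility and the nonanticipativity of the constraints required in [4] hold here because $C$ is constant and has interior.

Given a Borel function $a=(a_1,\dots,a_N):\Omega\to R^n$ and $z\in\Xi^k$, call a signed measure $\pi$ on $\Omega_z$ *balanced* if $a$ is $|\pi|$-summable and
$$\int\psi(\omega^j)\,a_j(\omega)\,\pi(d\omega)=0\quad\text{for }k<j\le N\text{ and all bounded Borel }\psi.\tag{3.1}$$
Since $\Omega$ is compact, it suffices to test (3.1) on monomials.

**PROPOSITION 1.** *Assume* (a)–(c). *Let $\bar x$ solve* (P), *and let $p$ be a multiplier. There are $R^n$-valued Borel functions $a$ on $\Omega$ and $b$ on $\Xi$, summable for $p$ and $\sigma$ respectively, such that*
$$f(\omega,x)\ge\langle a(\omega),x-\bar x(\omega)\rangle\quad\text{for all }x\in X,\quad p\text{-a.e.},\tag{3.2}$$
$$f_0(\xi,x)\ge f_0(\xi,\bar x(\xi))+\langle b(\xi),x-\bar x(\xi)\rangle\quad\text{for all }x\in X,\quad\sigma\text{-a.e.},\tag{3.3}$$
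$$\int\langle b,x\rangle\,d\sigma+\int\langle a,x\rangle\,dp=0\quad\text{for all }x\in\mathcal N.\tag{3.4}$$
*Furthermore $p^{(0)}=0$, and $\pi_z^k$ is balanced for each $k\ge1$ and almost every $z$.*

*Proof.* By (F1), $\Phi(\bar x)=g(p)\le L(\bar x,p)\le\Phi(\bar x)$. Hence $\bar x$ minimizes $L(\cdot,p)$ on $\mathcal X$, and $f(\omega,\bar x(\omega))=0$ for $p$-almost every $\omega$.

Let $\theta$ be the normalization of the measure on $\Xi\times\{0,\dots,m\}$ that equals $\sigma$ on $\Xi\times\{0\}$ and $p$ on $\Omega$. Regard $i$ as observation $N+1$, followed by a dummy decision in $[-1,1]$, and put $F((\xi,i),x)=f_i(\xi,x)$.

A nonanticipative function with values $\theta$-almost surely in $X$ agrees almost surely with a member of $\mathcal X$. Indeed, take Borel versions of its components and, for $j=1,\dots,N$ in turn, replace $x_j$ by the nearest point of $\{u\mid(x^{j-1},u)\in X^j\}$. Thus (F4) applies. Splitting its subgradient into the parts $i=0$ and $i\ge1$ gives (3.2)–(3.4).

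Apply (3.4) to $1_{E_0}(\tilde x-\bar x)$, with $\tilde x$ from (F2). This function is nonanticipative and vanishes $\sigma$-almost surely. By (3.2),
$$0=\int_{E_0}\langle a,\tilde x-\bar x\rangle\,dp\le-\epsilon\,p(E_0),$$
so $p^{(0)}=0$.

For $1\le k<j\le N$, the indicator of $E_k$ depends only on $\xi^{k+1}$ and vanishes $\sigma$-almost surely. So (3.4) gives
$$\int_{E_k}\chi(\omega^k)\psi(\omega^j)a_j\,dp=0$$
for all bounded Borel $\chi$ and all monomials $\psi$. As there are countably many monomials, (3.1) holds for almost every $\pi^k_z$. For $k=N$, only summability is required. ∎

**PROPOSITION 2.** *Let $z\in\Xi^k$, and let $\pi\ge0$ be a finite balanced measure on $\Omega_z$ with support $T$. Let $H$ be the space of restrictions to $T$ of those $h\in V$ for which $h\pi$ is balanced. Then*
$$\dim H\ge\min\{\rho(T),\,d_k+1\}.$$

*Proof.* Put $M_{k+1}=d_k+1$ and $M_{j+1}=(n_j+1)M_j$ for $k<j\le N$. Then
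$$M_j=d_k+1+\sum_{k<l<j}n_lM_l,\qquad M_j\le J.$$

Suppose first that the projection $T^j$ has at least $M_j$ points for some $j\in\{k+1,\dots,N+1\}$, and take the least such $j$. The members of $V$ that depend only on $\omega^j$ interpolate arbitrary values at $M_j$ points. Their restrictions to $T$ therefore form a space of dimension at least $M_j$. For such $h$, the conditions (3.1) on $h\pi$ with index $l\ge j$ hold automatically, since $h$ can be absorbed into $\psi$. For $k<l<j$, the condition with index $l$ consists of $n_l|T^l|\le n_lM_l$ linear equations. Hence $\dim H\ge d_k+1$.

Otherwise $|T|<J$, and every function on $T$ is the restriction of a member of $V$. For a node $t$ of level greater than $k$, let $H_t$ be the space of functions $h$ on the points passing through $t$ that satisfy
$$\sum_{\omega\text{ through }t'}h(\omega)\,\pi(\{\omega\})\,a_l(\omega)=0$$
for every node $t'\in T^l$, $l\le N$, equal to or descended from $t$. This space contains the constants. If $t\in T^j$ with $j\le N$, it is obtained from the direct sum of the spaces of the successors of $t$ by imposing $n_j$ equations. Backward induction and (2.1) give $\dim H_t\ge e(t)$. Finally, $H$ is the direct sum of the $H_t$ over $t\in T^{k+1}$, so $\dim H\ge\rho(T)$. ∎

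The solutions found in this way can be chosen measurably.

**PROPOSITION 3.** *Let $\pi_z$ be finite measures on a compact metric space, depending measurably on a point $z$ of a probability space. Let $W$ be a finite-dimensional space of continuous functions, and let $\psi_1,\psi_2,\dots$ be Borel functions that are $\pi_z$-summable for almost every $z$. Suppose that, for a non-null set of $z$, the system*
$$\int h\psi_l\,d\pi_z=0\qquad(l=1,2,\dots)$$
*has a solution $h\in W$ that is not $\pi_z$-null. Then there is a measurable map $z\mapsto h_z\in W$, with $|h_z|\le1$, such that $h_z$ solves the system for almost every $z$ and is not $\pi_z$-null for a set of $z$ of positive measure.*

*Proof.* Give $W$ an inner product. The system says that $h$ is orthogonal to a sequence of vectors depending measurably on $z$. By the Gram–Schmidt process, the orthogonal projection $P_z$ onto its solution space is measurable in $z$. For at least one member $h$ of a fixed basis of $W$, the function $P_zh$ is not $\pi_z$-null on a set of positive measure. Let $h_z$ be a sufficiently small constant multiple of $P_zh$. ∎

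*Proof of Theorem 1.* By (F3), $g$ is concave and weak\* upper semicontinuous. By (F2), $g(p)\le\Phi(\tilde x)-\epsilon p(\Omega)$. The set of multipliers is thus nonempty, convex and weak\* compact, and it has extreme points by the Krein–Milman theorem.

Let $p$ be one of them, and take $\bar x,a,b$ from Proposition 1, which already gives $p^{(0)}=0$. For a Borel function $h$ with $|h|\le1$, we claim that
$$\int h\langle a,x\rangle\,dp=0\ \text{ for all }x\in\mathcal N\quad\Longrightarrow\quad h=0\ \ p\text{-a.e.}\tag{3.5}$$
Indeed, for such $h$ and any $x\in\mathcal X$, relations (3.2)–(3.4) give
$$L(x,(1\pm h)p)\ge\Phi(\bar x)+\int\langle b,x-\bar x\rangle\,d\sigma+\int(1\pm h)\langle a,x-\bar x\rangle\,dp=\Phi(\bar x).$$
Both measures $(1\pm h)p$ are therefore multipliers, and extremality proves (3.5).

Fix $k$ and write $\pi_z=\pi^k_z$. Suppose (2.3) fails. By Proposition 2, for a non-null set of $z$ there is $h\in V$, not identically zero on $T^k_z$, such that $h\pi_z$ is balanced and satisfies the $d_k$ further equations
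$$\int h\,a^k\,d\pi_z=0,\qquad a^k=(a_1,\dots,a_k).$$
Being continuous, $h$ is not $\pi_z$-null. Choose $h_z$ by Proposition 3, and set
$$h(\omega)=1_{E_k}(\omega)\,h_{\omega^k}(\omega).$$
Let $x\in\mathcal N$. In $\int h_z\langle a,x\rangle\,d\pi_z$, the terms with index $j>k$ vanish by balance. Those with $j\le k$ vanish because $x^k$ is constant on $\Omega_z$. Since $h$ is not $p$-null, this contradicts (3.5). Hence (2.3) holds, and so does (2.4) for $k=1$.

Now let $k\ge2$, let $\xi_k$ be conditionally nonatomic, and suppose (2.4) fails. Propositions 2 and 3 give $h_z$, with $|h_z|\le1$, such that $h_z\pi_z$ is balanced and $\int h_za_k\,d\pi_z=0$ for almost every $z$. The Borel set $B$ of $z$ for which $h_z$ is not $\pi_z$-null has positive measure. The function
$$\beta(z)=\int h_z\,a^{k-1}\,d\pi_z\in R^{d_{k-1}}$$
is $\sigma^k$-summable and vanishes outside $B$.

Let $\lambda_{z'}$ be the restriction to $B$ of the conditional distribution of $\xi^k$ given $\xi^{k-1}=z'$. For a set of $z'$ of positive measure, it is nonzero and nonatomic, and so has infinite support. The polynomials in $z$ of degree at most $d_{k-1}$ then span at least $d_{k-1}+1$ dimensions modulo $\lambda_{z'}$-null functions. By Proposition 3, we can choose among them $\chi_{z'}$, bounded by $1$ on $\Xi^k$, such that $\int\chi_{z'}\beta\,d\lambda_{z'}=0$ almost surely and $\chi_{z'}$ is not $\lambda_{z'}$-null with positive probability. The function
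$$h(\omega)=1_{E_k}(\omega)\,\chi_{\omega^{k-1}}(\omega^k)\,h_{\omega^k}(\omega)$$
is not $p$-null. In $\int h\langle a,x\rangle\,dp$, the terms with $j\ge k$ vanish conditionally on $\omega^k$, and those with $j<k$ vanish conditionally on $\omega^{k-1}$. This again contradicts (3.5). ∎

*Proof of the Corollary.* By Theorem 1 and (2.2), for $k<N$ almost every $\pi^k_z$ charges at most $J_k$ scenarios. The set $\{\omega\mid\pi^k_{\omega^k}(\{\omega\})>0\}$ is Borel with countable sections, so the Lusin–Novikov theorem [14, Theorem 18.10] enumerates these scenarios by Borel functions of $z$. Complete short lists by any Borel continuation of $z$, with weight zero. The weights are summable because $p$ is finite.

The functions $v$ for which $f+v$ satisfies (c) form an open convex subset of the separable space $C(\Omega)$. On it, the optimal value
$$\max_{p\in\mathcal P}\Big\{g(p)+\int v\,dp\Big\}$$
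is convex and bounded in absolute value by $\max|f_0|$, hence continuous. Every multiplier for $f+v$ is a subgradient of this function at $v$. By Mazur's theorem [15, Theorem 1.20], the subgradient is unique on a dense $G_\delta$ set. ∎

## 4. Proof of the Converse

In this section $\sigma$ is Lebesgue measure on $[0,1]^\nu$. After a translation, we may assume $0\in\operatorname{int}X$.

An *elementary measure of stage $k$* is a measure
$$\sum_{\omega\in T}w(\omega)\int_K\delta_{\tau_\omega(z)}\,\chi(z)\,dz.\tag{4.1}$$
Here $T$ is a nonempty tree with root in $\Xi^k$ and $\rho(T)\le n_k$, and the weights $w(\omega)$ are positive. The set $K\subset\Xi^k$ is compact, and $\chi\ge0$ is a $C^\infty$ function on $\Xi^k$ vanishing outside $K$. The maps $\tau_\omega:K\to\Omega$ are continuous and satisfy $\tau_\omega(z)^k=z$ and
$$\tau_\omega(z)^j=\tau_{\omega'}(z)^j\iff\omega^j=\omega'^j\qquad(k<j\le N+1).\tag{4.2}$$
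The *carrier* of (4.1) is $\bigcup_\omega\tau_\omega(K)$. A finite family of elementary measures is *separated* if, for any two members of stages $k\le k'$, the projections of their carriers on $\Xi^{k'}$ are disjoint.

**PROPOSITION 4.** *The sum $p$ of a separated family is the only multiplier of a problem that satisfies* (a)–(c) *and has $C^\infty$ data, affine in $x$.*

*Proof.* Consider first one member (4.1). We construct vectors $\alpha(\omega)\in R^n$, $\omega\in T$, with $\alpha_j=0$ for $j<k$, such that
$$\sum_{\omega\text{ through }t}w(\omega)\alpha_j(\omega)=0\qquad(t\in T^j,\ k<j\le N),\tag{4.3}$$
and such that the linear map
$$(u_t)\longmapsto\Big(\sum_{j=k}^N\langle\alpha_j(\omega),u_{\omega^j}\rangle\Big)_{\omega\in T}\tag{4.4}$$
is onto $R^T$. Its argument consists of one vector $u_t\in R^{n_j}$ for each $t\in T^j$, $k\le j\le N$.

Working backward, we associate with each node $t$ other than the root a space $H_t$ of functions on the points through $t$. It will have dimension $e(t)$ and contain the restriction of $w$. At a leaf, take all functions. For $t\in T^j$ with $k<j\le N$, let $H'_t$ be the direct sum of the spaces of its successors. Choose a linear map into $R^{n_j}$, defined on all functions on the points through $t$, that annihilates $w$ and has rank $\min\{n_j,\dim H'_t-1\}$ on $H'_t$. Let the $\alpha_j(\omega)$ be its columns, and let $H_t$ be its kernel in $H'_t$. Then (4.3) holds at $t$, and $\dim H_t=e(t)$.

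At the root, the direct sum has dimension $\rho(T)\le n_k$. Let the $\alpha_k(\omega)$ be the columns of a map into $R^{n_k}$ that is injective on it. The maps chosen have no common nonzero null vector, and together they form the transpose of (4.4). Thus (4.4) is onto.

Do this for every member of the family. All the compact sets $\tau_\omega(K)$ are disjoint. Call their union $\Gamma$, and choose a $C^\infty$ function $a:\Omega\to R^n$ equal to $\alpha(\omega)$ on each $\tau_\omega(K)$. We claim that
$$\text{every }\psi\in C(\Gamma)\text{ equals }\langle a,x\rangle\text{ on }\Gamma\text{ for some continuous }x\in\mathcal N.\tag{4.5}$$
For each member, apply a linear right inverse of (4.4) to the vector $(\psi(\tau_\omega(z)))_{\omega\in T}$. This yields continuous functions $u_t(z)$ on $K$. Require
$$x_j(\tau_\omega(z)^j)=u_{\omega^j}(z)\qquad(k\le j\le N).$$
By (4.2) and separation, these requirements prescribe each $x_j$ continuously on finitely many disjoint compact subsets of $\Xi^j$. Tietze's theorem extends it to $\Xi^j$. The components with $j<k$ play no part on a carrier of stage $k$, since $a_j=0$ there. This proves (4.5).

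Take a $C^\infty$ function $\varphi\ge0$ on $\Omega$ whose zero set is $\Gamma$, and define
$$f(\omega,x)=\langle a(\omega),x\rangle-\varphi(\omega),\qquad f_0(\xi,x)=-\sum\chi(\xi^k)\Big\langle\sum_{\omega\in T}w(\omega)\alpha_k(\omega),\,x_k\Big\rangle,$$
where the outer sum runs over the family. By (4.3),
$$\Phi(x)=-\int\langle a,x\rangle\,dp\qquad(x\in\mathcal X).$$

Take $x$ from (4.5) with $\psi=-1$. Then $\langle a,x\rangle<-\frac12$ on an open neighborhood of $\Gamma$, and $\varphi$ is bounded away from zero outside it. A small positive multiple of $x$ therefore satisfies (c).

The function $x=0$ is feasible with cost zero, and $L(\cdot,p)=0$ on $\mathcal X$. Hence the optimal value is zero and $p$ is a multiplier. If $p'$ is any multiplier, then $0\le L(0,p')=-\int\varphi\,dp'$, so $p'$ is carried by $\Gamma$. It follows that
$$0\le L(x,p')=\int\langle a,x\rangle\,d(p'-p)\qquad(x\in\mathcal X).$$
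Since $0\in\operatorname{int}X$, this integral vanishes for every $x\in\mathcal N$. By (4.5), $p'=p$. ∎

*Proof of Theorem 2.* Let $\mathcal A$ be the set of $p\in\mathcal P$ with $p^{(0)}=0$ and (2.4) for all $k$. A unique multiplier is extreme, so $\mathcal U\subset\mathcal A$ by Theorem 1.

We show that $\mathcal A$ is closed. Let $p_l\in\mathcal A$ converge in norm to $p$. The same sets $Z_k$ can be used for all these measures. Hence $p^{(0)}=0$ and
$$\int\|\pi^k_{l,z}-\pi^k_z\|\,dz=\|p_l^{(k)}-p^{(k)}\|\to0.$$
Along a subsequence, $\pi^k_{l,z}\to\pi^k_z$ in norm for almost every $z$. For almost every $z$, the limit is then purely atomic, and each finite set of its atoms lies in the support of some $\pi^k_{l,z}$. Each such set has rank at most $n_k$, and its size is bounded by (2.2). So $T^k_z$ is finite and satisfies (2.4).

By Proposition 4, it remains to approximate any $p\in\mathcal A$ by sums of separated families. Enumerate the atoms of $\pi^k_z$ by Borel functions of $z$. Their number, their constraint indices and the pattern of coincidences of their histories take finitely many values. Partition $\Xi^k$ accordingly, approximate the weights in $\mathscr L^1$ by positive simple functions, and apply Lusin's theorem to the locations. This approximates $p^{(k)}$ in norm by a finite sum of the form (4.1), with disjoint compact sets $K$ and with $1_K$ in place of $\chi$.

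Now adjust these terms for $k=1,\dots,N$ in turn. The carriers already fixed at earlier stages project onto a compact set $Z\subset\Xi^k$. It is a finite union of graphs over spaces of lower dimension, so it has measure zero. At an arbitrarily small cost in norm, shrink each $K$ to avoid $Z$.

For each node $t\in T^j$, $k<j\le N$, the maps $\tau_\omega$ with $\omega$ through $t$ have a common $j$th coordinate. Extend it to a continuous map from $\Xi^k$ into $[0,1]^{\nu_j}$, and keep the constraint indices constant. The equalities in (4.2) persist everywhere, and distinct nodes remain distinct near $K$. Choose compact neighborhoods $K'$ of the sets $K$, relative to $\Xi^k$, on which (4.2) holds. Take them disjoint from each other and from $Z$, and with $K'\setminus K$ of arbitrarily small measure. Finally choose $C^\infty$ functions with $1_K\le\chi\le1_{K'}$. The resulting family is separated, and its sum is as close to $p$ as desired.

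For the last assertion, take a tree whose root has $n_k$ successors, whose nodes at level $j$ have $n_j+1$ successors for $k<j<N$, and whose nodes at level $N$ have one. Then $e\equiv1$ and $\rho(T)=n_k$. Apply Proposition 4 to the single measure (4.1) with $K=\Xi^k$, $\chi=1$ and future coordinates independent of $z$. ∎

## 5. Proof of the Rectifiability Theorem

The class of $s$-rectifiable sets is closed under subsets, countable unions and Lipschitz images. Each such set has sigma-finite $\mathcal H^s$ measure and lies in an $s$-rectifiable Borel set. We need two facts about a linear projection of a Euclidean space onto $R^l$.

(F5) If $A$ is covered by countably many Lipschitz images of subsets of $R^{s+l}$, then almost every fiber of the projection meets $A$ in an $s$-rectifiable set [16, 3.2.22].

(F6) If $A$ has sigma-finite $\mathcal H^{s+l}$ measure, then almost every fiber meets $A$ in a set of sigma-finite $\mathcal H^s$ measure [16, 2.10.25].

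Assume the hypotheses of Theorem 3. It suffices to treat one $k<N$, and we write $r=r_k$, $d=d_k$, $s=r+d-1$. Adding $\kappa|\xi|^2$ to $f$ and subtracting it from $v$ only translates $V$, so we may assume $\kappa=0$.

Write $\omega=(z,\eta)$, with $z\in\Xi^k$ and $\eta\in Y=[0,1]^{\nu-r}\times\{1,\dots,m\}$. Let $V'\subset V$ consist of the functions of $\eta$ alone. For $(z,u,c)\in\Xi^k\times X^k\times V'$ define
$$G(z,u,c)=\inf_x\ \sup_{\eta\in Y}\ \{f(z,\eta,x(\eta))+c(\eta)\}.\tag{5.1}$$
The infimum is over the Borel functions $x:Y\to X$ such that $x^k\equiv u$ and, for $j>k$, $x_j$ depends only on $\xi_{k+1},\dots,\xi_j$. Put $G=+\infty$ elsewhere on $R^r\times R^d\times V'$.

The function $G$ is finite on $\Xi^k\times X^k\times V'$, and it is convex by (d). Adding a constant to $c$ adds the same constant to $G$. Neither $f_0$ nor $\sigma$ enters its definition.

For $v\in V$, let $\Sigma_v$ be the set of $(z,\mu)\in\Xi^k\times(V')^*$ such that, for some $u,\zeta,\lambda$,
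$$G(z,u,v(z,\cdot))=0,\qquad(\zeta,\lambda,\mu)\in\partial G(z,u,v(z,\cdot)).\tag{5.2}$$

**PROPOSITION 5.** *For almost every $v\in V$, the set $\Sigma_v$ is $s$-rectifiable.*

*Proof.* Let $V_0$ be a complement of the constants in $V'$, and $V''$ a complement of $V'$ in $V$. Let $M$ be the part of the graph of $\partial G$ where $c\in V_0$. Every subgradient has $\mu(1)=1$, so $\mu$ is determined by its restriction to $V_0$. Thus $M$ is identified with a monotone relation on the Euclidean space $R^r\times R^d\times V_0$.

On a monotone relation, the map $(y,y^*)\mapsto y+y^*$ has a Lipschitz inverse [11]. Hence $M$ is a Lipschitz image of a subset of a space of dimension $s+\dim V'$. The subgradient inequality shows that $G(z,u,c)$ is a Lipschitz function on each bounded subset of $M$.

Let $S$ be the set of all $(v,z,u,\zeta,\lambda,\mu)$ satisfying (5.2). It is the image of $M\times V''$ under the map that retains $z,u,\zeta,\lambda,\mu$ and sets
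$$v=c-G(z,u,c)+v''-v''(z,\cdot),$$
where $v''(z,\cdot)$ is regarded as a member of $V'$. Indeed, this formula says precisely that $v$ has component $v''$ in $V''$ and that $v(z,\cdot)=c-G(z,u,c)$.

The map is Lipschitz on bounded sets. Therefore $S$ is covered by countably many Lipschitz images of subsets of $R^{s+\dim V}$. By (F5), almost every fiber of $S$ over $V$ is $s$-rectifiable, and $\Sigma_v$ is a projection of the fiber over $v$. ∎

**PROPOSITION 6.** *Let $\Sigma\subset R^r\times(V')^*$ be $s$-rectifiable. Consider all $z$ and all nonnegative measures on $Y$, supported on at most $J$ points, whose integration functional $\mu$ satisfies $(z,\mu)\in\Sigma$. The set of points $(z,\eta)$, where $\eta$ is an atom of such a measure, is $s$-rectifiable.*

*Proof.* Fix $q\le J$ and indices $i_1,\dots,i_q$. Consider the smooth map
$$(w_l,y_l)_{l\le q}\longmapsto\sum_{l=1}^qw_l\,\delta_{(y_l,i_l)}\in(V')^*$$
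on the open set where $w_l>0$, $y_l\in R^{\nu-r}$, and the points $(y_l,i_l)$ are distinct.

Polynomials of degree at most $2q-1$ interpolate arbitrary values and gradients at $q$ distinct points. To prescribe them at one point, multiply an affine function by the squared distances to the others. Applying this separately to each constraint index shows that the derivative of the map is injective.

The domain is thus covered by countably many sets on each of which the map has a Lipschitz inverse. The set in question is consequently covered by countably many Lipschitz images of subsets of $\Sigma$. ∎

*Proof of Theorem 3.* Fix $v$ as in Proposition 5. Let $\Gamma_k\subset\Omega$ be an $s$-rectifiable Borel set containing the set that Proposition 6 associates with $\Sigma_v$. By (F6), for almost every $z$ the fiber
$$\Sigma_{v,z}=\{\mu\mid(z,\mu)\in\Sigma_v\}$$
has sigma-finite $\mathcal H^{d-1}$ measure.

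Now let $\sigma$, $f_0$ and $p$ be as in the theorem. Take $\bar x$ and $a$ from Proposition 1, applied to the constraints $f+v$. The measure $\sigma^k$ is equivalent to Lebesgue measure on $\Xi^k$. Hence almost every $z$ is interior to $\Xi^k$, has the fiber property just stated, and is such that $\pi=\pi^k_z$ is balanced and (3.2) holds $\pi$-almost everywhere for $f+v$. Fix such a $z$ with $\pi\ne0$, and put $\bar u=\bar x^k(z)$.

Let $\pi'$ be any balanced probability measure with a bounded density relative to $\pi$. Put
$$\lambda=\int a^k\,d\pi',\qquad\mu(c)=\int c\,d\pi'.$$
For any $x$ admitted in (5.1), inequality (3.2) and balance give
$$\int\{f(z,\eta,x(\eta))+v(z,\eta)\}\,d\pi'\ge\int\langle a,x-\bar x\rangle\,d\pi'=\langle\lambda,u-\bar u\rangle.$$
Consequently
$$G(z,u,c)\ge\langle\lambda,u-\bar u\rangle+\mu(c-v(z,\cdot))\qquad\text{for all }u,c.$$
On the other hand, $G(z,\bar u,v(z,\cdot))\le0$, because $\bar x$ satisfies the constraints at every scenario. So this value is zero, and $(\lambda,\mu)$ is a subgradient of $G(z,\cdot,\cdot)$ at $(\bar u,v(z,\cdot))$.

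The affine set $\{z\}\times R^d\times V'$ meets the interior of $\operatorname{dom}G$. By the chain rule [17, Theorem 23.9], $(\lambda,\mu)$ extends to a subgradient $(\zeta,\lambda,\mu)$ of $G$. We have proved that
$$\mu\in\Sigma_{v,z}\quad\text{for every such }\pi'.\tag{5.3}$$

Suppose $\rho(T^k_z)>d$. The space $H$ of Proposition 2 then has dimension at least $d+1$, and it contains the constants. The functions $h\in H$ that are positive on $T^k_z$ and satisfy $\int h\,d\pi=1$ therefore form a convex set of dimension at least $d$. Each gives a measure $\pi'=h\pi$ to which (5.3) applies.

The linear map $h\mapsto\mu$ is injective on $H$: each $h$ is the restriction of some $c\in V'$, and then $\mu(c)=\int h^2\,d\pi$. Thus $\Sigma_{v,z}$ contains a $d$-dimensional convex set. Such a set does not have sigma-finite $\mathcal H^{d-1}$ measure, and this contradiction proves (2.3).

By (2.2), $T^k_z$ now has at most $J$ points. Applying (5.3) to the normalization of $\pi$ gives $T^k_z\subset\Gamma_k$. Integration over $z$ shows that $p^{(k)}$ is carried by $\Gamma_k$. ∎

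We conclude with the two examples announced in Section 2. In both, $N=2$, $m=1$ and $\sigma$ is uniform on the cube.

*The perturbation cannot be omitted.* Let $n_1=\nu_1=\nu_2=1$ and $0\in\operatorname{int}X$. Let $\varphi\ge0$ be a $C^\infty$ function vanishing exactly on the graph of a continuous map $\tau:[0,1]\to[0,1]$. The data $f_0=-x_1$, $f_1=x_1-\varphi(\xi)$ satisfy (a)–(d). By the proof of Proposition 4, the only multiplier is the image of Lebesgue measure on this graph. If $\tau$ is a typical Brownian path, rescaled to take values in $[0,1]$, that measure has finite $\alpha$-energy for every $\alpha<3/2$. It therefore gives no mass to any $1$-rectifiable set.

*The dimension of $\Gamma_1$ cannot be lowered.* Let $\nu_2\ge n_1$, regard $R^{n_1}$ as a subspace of $R^{\nu_2}$, and let $\xi_2^\circ$ be the center of $[0,1]^{\nu_2}$. Take
$$X=\{|x_1|\le\tfrac14,\ |x_2|\le1\},\qquad f_1=2|x_1|^2-|\xi_2-\xi_2^\circ-x_1|^2-\tfrac1{64}.$$
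Condition (d) holds with $\kappa=2$. For every sufficiently small $v$, the function $f_1+v$ has a unique maximizer $\tau(z,x_1)$ in $\xi_2$, which is smooth and $C^1$-close to $\xi_2^\circ+x_1$. The feasible first decisions at $\xi_1=z$ form a smooth, positively curved convex body in the interior of $X^1$.

For the cost $\langle\gamma,x_1\rangle$ with $|\gamma|=1$, the optimal first decision is almost surely the boundary point $x_\gamma(z)$ with inner normal $\gamma$. By complementary slackness, $\pi^1_z$ is concentrated at $(z,\tau(z,x_\gamma(z)))$ and $p=p^{(1)}$. Moreover $\pi^1_z\ne0$ for almost every $z$, since otherwise moving $x_1$ in the direction $-\gamma$ would decrease the Lagrangian. As $(z,\gamma)$ varies, these points trace an embedded manifold of dimension $\nu_1+n_1-1$. By Fubini's theorem, a Borel set $\Gamma_1$ serving all costs contains almost all of this manifold.

In the last example each individual multiplier has dimension only $r_1$. Whether a generic smooth cost, together with generic smooth constraints, always brings the dimension of $p^{(k)}$ down to $r_k$ is not settled here.
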